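# Limits of Structured Reduced-Order Neural Network Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drummond, Turner and Duncan synthesize a small neural network, together with a bound on its distance from a large one, by solving a matrix inequality. The resulting network generally contains feedback, and they suggest imposing structure when a feed-forward network is wanted. This paper shows that the cost of such structure is unbounded. A lower bound on the certifiable error is proved for all weights, all block-triangular architectures and all doubly non-negative multipliers. It yields a feed-forward network with $N$ neurons that reduces to two neurons with feedback, whereas every feed-forward network with $N-1$ neurons has a certified error that is larger by any prescribed factor. It also shows that the optimal error of feed-forward synthesis is NP-hard to approximate even within an exponential factor. Unless P = NP, no efficient convexification of that problem has a useful general guarantee.

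## I. Introduction

A neural network running on limited hardware should be small and quick to evaluate, and in safety-critical settings it should provably behave like the network it replaces. The method of [1] addresses size and reliability together. Building on the quadratic constraints of [2], [3], it searches for the weights of a *reduced-order* network and for multipliers certifying its worst-case error. This search is a bilinear matrix inequality (BMI), which [1] restricts to a semi-definite programme (SDP). Reducing the conservatism and improving the convexification were left as open problems.

Speed of evaluation is a separate matter. The synthesized network is implicit [4], so an equation must be solved for each input. The remedy proposed in [1] is to constrain the structure of the weight matrix, for instance to be feed-forward. How much is lost by doing so?

Existing results do not answer this question. The multipliers of [1] can be enlarged to the doubly non-negative class [5], [6], and further to complete but intractable copositive classes [5], [7]. Their tightness has been studied for a fixed network [8], whereas synthesis may choose the network to suit the certificate. Implicit networks have been separated from feed-forward networks of restricted depth [9]. General BMIs are NP-hard [10], as is minimising the number of neurons under a constraint on the true error [11], but neither result concerns this particular inequality.

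*Contribution.* A lower bound on the certified error is derived in terms of the signal paths that an architecture can follow (Theorem 1). It has three consequences.

1. For every $n\ge2$, there are arbitrarily large networks that reduce to one loop of $n$ neurons, yet cannot lose a single neuron at the same certified error if only smaller loops are allowed (Proposition 1).
2. Unrolling a fixed-point iteration is the best way to remove feedback in the worst case, up to a factor of about two in the number of neurons (Proposition 2).
3. The feed-forward BMI is NP-hard to approximate within an exponential factor. This remains true with 6% more neurons and with loops of almost linear size (Proposition 3).

The proof adapts the resisting-oracle method from optimisation [12], [13]. It also borrows the vector interpretation of the SDP [3], [8], self-dual cones [14] and the use of non-commuting operators in model reduction [15]. Describing an update order by the paths it contains goes back to [16], and the connection between supersequences and graph covering problems to [17]. The main step here is a geometry in which each neuron, whatever its weights, can perform at most one kind of update.

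### A. Notation

The Euclidean or Hilbert norm, and the induced matrix norm, are written $\|\cdot\|$. Absolute values and the ReLU $\phi(s)=\max\{s,0\}$ act element-wise. The vector of ones is $\mathbf 1$, the principal submatrix of $A$ on the index set $S$ is $A_S$, and $\triangle$ denotes symmetric difference.

### B. Neural networks

Inputs satisfy $x\in[-1,1]^n$ and outputs are scalar. A network of order $M$ has the stacked form used in [1],

$$z=\phi(\Psi z+\Psi_0x+\beta),\qquad g(x)=\Psi^fz+\beta^f,\qquad z\in\mathbb R^M. \tag{1}$$

It has *architecture* $(m_1,\dots,m_\lambda)$ if $\Psi$ is block lower triangular with diagonal blocks $\Psi^{k,k}$ of sizes $m_k$. Any sparsity pattern takes this form once its strongly connected components are ordered.

The network is *admissible* if, for each $k$, some positive diagonal matrix $T$ satisfies

$$T(I-\Psi^{k,k})+(I-\Psi^{k,k})^TT\succ0. \tag{2}$$

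This is a standard well-posedness condition [18]. It is enforced by a diagonal block of the linear matrix inequality in [1, Proposition 1].

A network is *feed-forward* if $\Psi$ is strictly lower triangular. It is then admissible with every $m_k=1$. Depth and skip connections are unrestricted for both the full and reduced-order networks. Strictly layered full-order networks are discussed in Appendix 5.

## II. Problem statement

The problem is to bound from below the error that can be certified for a given architecture. The full-order networks considered are unrolled versions of a feedback loop. Fix $A\in\mathbb R^{n\times n}$ with zero diagonal and $\|A\|\le\rho$, where $0<\rho<1$, and consider

$$s=x+Ar,\qquad r=|s|-\tfrac12\mathbf 1, \tag{3}$$

with output $\phi(s_1)$. Every loop satisfying (2) can be put in this form by a change of variables (Appendix 5).

**Definition 1 (Schedules).** A *schedule* is a list $\sigma=(S_1,\dots,S_\lambda)$ of non-empty subsets of $\{1,\dots,n\}$. The network $f_\sigma$ starts from $r=0$. At step $k$, it solves the equations of (3) with indices $i\in S_k$ for the pairs $(s_i,r_i)$, holding the other entries of $r$ fixed. Its output is $\phi$ of the last value computed for $s_1$, or zero if there is none.

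Since $|s|=2\phi(s)-s$, a step with index set $S$ is a block of (1) with $\Psi^{k,k}=2(I+A_S)^{-1}A_S$. The symmetric part of $I-\Psi^{k,k}$ is

$$(I+A_S)^{-1}(I-A_SA_S^T)(I+A_S)^{-T}\succ0.$$

Hence $f_\sigma$ is admissible, with architecture $(|S_1|,\dots,|S_\lambda|)$. A schedule of singletons gives a feed-forward network. The schedule with the single set $\{1,\dots,n\}$ gives the loop (3) itself, which is denoted $f_*$.

**Definition 2 (Walks).** A *walk* is a non-empty word $w=w_1\cdots w_\ell$ in the letters $1,\dots,n$ whose consecutive letters differ. Its *gain* is

$$\pi(w)=\prod_{j=1}^{\ell-1}A_{w_{j+1}w_j}.$$

A schedule *covers* $w$ if $w$ can be cut into $\lambda$ consecutive, possibly empty, pieces with the $k$th using only letters of $S_k$. The set of walks that end in $i$ and are covered by $\sigma$ is $\mathcal W_i(\sigma)$.

For a schedule of singletons, the covered walks are those that occur as subsequences.

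## III. Quadratic constraints

### A. Quadratic constraints: Input set and activation functions

Let $f$ and $g$ be two networks with the same input. Treat $x$ and all neuron outputs as independent variables. Each neuron $a$ has an output $p_a$ and a pre-activation $s_a$, the latter being an affine form in these variables. Set

$$q_a=p_a-s_a,\qquad v_a=p_a+q_a,$$

so that $v_a=|s_a|$ when the networks are evaluated. Let $\mathcal P$ consist of the forms $1$, $1\pm x_i$, $p_a$ and $q_a$, for all inputs and all neurons of both networks.

**Definition 3 (Certificates).** The cone $\mathcal C$ consists of all sums of

- squares of affine forms,
- non-negative multiples of products of two members of $\mathcal P$, and
- real multiples of the products $p_aq_a$.

These are the certificates of the doubly non-negative relaxation. They include the input constraint of [1] and all of its ReLU constraints: sector, slope, positivity, complementarity and cross terms.

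### B. Quadratic constraint: Approximation error

**Definition 4 (Certified error).** For a vector $e$ of affine forms, let

$$\|e\|_{\mathcal C}=\inf\{d>0:\ d^2-\|e\|^2\in\mathcal C\}.$$

The *certified error* is $\mathcal E(f,g)=\|f-g\|_{\mathcal C}$.

The true worst-case error is at most $\mathcal E(f,g)$. If the matrix inequality of [1] certifies $|f-g|^2\le\gamma_x\|x\|^2+\gamma$, then adding $\gamma_x\sum_i(1-x_i^2)$ to the certificate gives

$$n\gamma_x+\gamma\ge\mathcal E(f,g)^2.$$

Lower bounds on $\mathcal E$ therefore apply to the BMI itself, before any convexification. The next two lemmas provide upper and lower bounds respectively.

**Lemma 1.** The function $\|\cdot\|_{\mathcal C}$ satisfies the triangle inequality, $\|Be\|_{\mathcal C}\le\|B\|\,\|e\|_{\mathcal C}$ for constant matrices $B$, and $\|x_i\|_{\mathcal C}\le1$. Let $(s,p,v)$ and $(s',p',v')$ collect the forms of equally many neurons of $f$ and of $g$. Then

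$$\|v\|_{\mathcal C},\ \|p\|_{\mathcal C}\le\|s\|_{\mathcal C},\qquad \|v-v'\|_{\mathcal C},\ \|p-p'\|_{\mathcal C}\le\|s-s'\|_{\mathcal C}.$$

*Proof.* The triangle inequality follows from

$$(d_1+d_2)^2-\|e_1+e_2\|^2=(d_1+d_2)\sum_{j=1}^2\frac{d_j^2-\|e_j\|^2}{d_j}+d_1d_2\Big\|\frac{e_1}{d_1}-\frac{e_2}{d_2}\Big\|^2.$$

The form $\|B\|^2\|e\|^2-\|Be\|^2$ is a sum of squares, and $1-x_i^2\in\mathcal C$. For single neurons,

$$s^2-v^2=-4pq,\qquad (s-s')^2-(v-v')^2=4(pq'+p'q-pq-p'q').$$

Both right-hand sides lie in $\mathcal C$. Summing over neurons gives the claims for $v$, and $p=(s+v)/2$ gives those for $p$. ∎

All the upper bounds of Section IV use only the input, complementarity and cross constraints appearing in this proof. They can therefore be certified with the original multipliers of [1].

A set of vectors is called *acute* if all inner products between its members are non-negative.

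**Lemma 2.** Let $e\mapsto\hat e$ be a linear map from affine forms to a real Hilbert space. Suppose that $\|\hat1\|=1$, that the image of $\mathcal P$ is acute, and that $\hat p_a\perp\hat q_a$ for every neuron. Then $\mathcal E(f,g)\ge\|\hat f-\hat g\|$.

*Proof.* The linear functional on quadratic polynomials that sends $ee'$ to $\langle\hat e,\hat e'\rangle$ is non-negative on $\mathcal C$. Apply it to $d^2-(f-g)^2$. ∎

## IV. Limits of the structured synthesis problem

The main result assigns a schedule to every reduced-order network, however its weights were chosen. Each walk that this schedule misses contributes to the certified error.

**Theorem 1.** Let $A$ and $\rho$ be as in Section II, and let $\sigma$ be a schedule.

(i) For every admissible network $g$ with architecture $(m_1,\dots,m_\lambda)$, there is a schedule $\tau=(S_1,\dots,S_\lambda)$ with $|S_k|\le m_k$ such that

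$$\mathcal E(f_\sigma,g)\ \ge\ \frac{\sqrt{1-\rho^2}}{24}\Bigg(\sum_{w\in\mathcal W_1(\sigma)\setminus\mathcal W_1(\tau)}\pi(w)^2\Bigg)^{1/2}. \tag{4}$$

(ii) If $|A|$ has spectral radius less than one, then every schedule $\tau$ satisfies

$$\mathcal E(f_\sigma,f_\tau)\ \le\ \frac32\sum_{w\in\mathcal W_1(\sigma)\triangle\mathcal W_1(\tau)}|\pi(w)|. \tag{5}$$

*Proof.* See Appendices 1 and 2. ∎

The two bounds need not agree in general, but they determine the behaviour in the following three cases.

**Proposition 1 (Limiting the loop size).** Let $N>n\ge2$ and $0<\rho\le\frac12$. There is a feed-forward network $f$ with $n$ inputs and $N$ neurons such that:

(i) an admissible network $g$ with $n$ neurons satisfies $\mathcal E(f,g)\le3\rho^N$;

(ii) for every $M<N$,

$$\frac{\rho^M}{28}\ \le\ \inf_g\mathcal E(f,g)\ \le\ 3\rho^M,$$

where $g$ ranges over the admissible networks of order at most $M$ whose blocks all have fewer than $n$ neurons.

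*Proof.* See Appendix 3. ∎

Take $\rho=1/(84K)$ with $K\ge1$. Removing even one neuron under the structural constraint then costs at least $K$ times the certified error of the unstructured reduction to $n$ neurons. The case $n=2$ covers all feed-forward networks.

**Proposition 2 (Unrolling a loop).**

(i) For every $A$ as in Section II and every $k\ge1$, a feed-forward network $g$ of order $nk$ satisfies

$$\mathcal E(f_*,g)\le\frac{3\sqrt n}{2(1-\rho)}\,\rho^k.$$

(ii) Let $n=2\nu+1\ge3$ and $0<\rho_0<\rho<1$. For some such $A$, every feed-forward network $g$ of order $M$ satisfies

$$\mathcal E(f_*,g)\ge\frac1{24}\sqrt{\frac{(1-\rho^2)(\rho^2-\rho_0^2)}{\nu}}\ \rho_0^{M/\nu}.$$

*Proof.* See Appendix 3. ∎

Thus, as $\varepsilon\to0$, the worst-case order needed for certified error $\varepsilon$ is $\log(1/\varepsilon)/\log(1/\rho)$ times a factor asymptotically between $(n-1)/2$ and $n$.

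The last result concerns the difficulty of finding the best structured network.

**Proposition 3 (Convexification).** Fix an integer $c\ge1$ and $\theta\in(0,1)$. Given a feed-forward network $f$ with $N$ neurons and rational weights, an integer $M$ and a rational $\varepsilon>0$, it is NP-hard to distinguish between the following cases.

(a) Some feed-forward network $g$ of order at most $M$ has $\mathcal E(f,g)\le\varepsilon$.

(b) Every admissible network $g$ of order at most $1.06M$, with blocks of size at most $N^{1-\theta}$, has $\mathcal E(f,g)>2^{N^c}\varepsilon$.

*Proof.* See Appendix 4. ∎

**Remark 1.** Suppose a procedure returned a feed-forward network and a certificate in $\mathcal C$ whose bound was within a factor $2^{N^c}$ of the optimum. That bound would distinguish (a) from (b). Unless P = NP, no polynomial-time procedure does this, whether it uses better substitutions in the SDP of [1], alternation between weights and multipliers, or a different relaxation.

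## V. Example

Take $n=2$, $\rho=\frac12$ and $N\ge3$ in Proposition 1. The full-order network is the chain

$$s^1=x_{i_1},\qquad s^k=x_{i_k}+\tfrac12|s^{k-1}|-\tfrac14,\qquad f=\phi(s^N),$$

where $i_k$ alternates between 1 and 2 and $i_N=1$. Its two-neuron reduction is

$$s_1=x_1+\tfrac12|s_2|-\tfrac14,\qquad s_2=x_2+\tfrac12|s_1|-\tfrac14,\qquad f_*=\phi(s_1).$$

This loop can be solved by hand. Put

$$\ell_1=\frac{8x_1+4x_2-3}{6},\qquad \ell_2=\frac{8x_1-4x_2-1}{10}.$$

The value $s_1$ is the zero of the strictly increasing function

$$t\mapsto t-x_1+\tfrac14-\tfrac12\big|x_2-\tfrac14+\tfrac12|t|\big|.$$

For $t\ge0$, this function equals $\min\{\frac34(t-\ell_1),\frac54(t-\ell_2)\}$. Hence $f_*=\max\{0,\ell_1,\ell_2\}$, which is also computed by the two-neuron feed-forward network

$$g_0=\phi\big(\ell_1+\phi(\ell_2-\ell_1)\big).$$

Proposition 1 now gives the following comparison.

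| Reduced-order network | Order | True error | Certified error |
|---|---|---|---|
| Loop $f_*$ | 2 | $\le3\cdot2^{-N}$ | $\le3\cdot2^{-N}$ |
| Feed-forward $g_0$ | 2 | $\le3\cdot2^{-N}$ | $\ge1/112$ |
| Any feed-forward network | $M<N$ | depends on the network | $\ge2^{-M}/28$ |

The first two rows describe the same function. Two feed-forward neurons suffice to achieve the error $3\cdot2^{-N}$, but at least $N-6$ are needed to certify it.

## Conclusions

Feedback can be essential to the synthesis method of [1]. Limiting it can prevent all certified reduction, and the feed-forward synthesis problem is NP-hard to approximate within an exponential factor. Neither obstruction is removed by using doubly non-negative multipliers.

The bounds concern certified error and do not cover copositive multipliers, higher-degree certificates or cuts based on precomputed bounds for hidden neurons. The approximability of the completely unstructured BMI is also not settled here.

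## Appendices

### Appendix 1: Proof of Theorem 1(i)

A map satisfying Lemma 2 is constructed in which the walks index orthogonal directions. The output of $f_\sigma$ has a prescribed component along each walk in $\mathcal W_1(\sigma)$, while that of $g$ only reaches walks covered by some schedule $\tau$.

**Step 1: An acute set.** Let $Y$ be the Hilbert space with orthonormal basis $b_w$, indexed by the walks and the empty word $\varnothing$. Let $R_i$ exchange $b_w$ and $b_{wi}$ for every $w$ not ending in $i$. Each $R_i$ is a self-adjoint involution.

Work in

$$H=\mathbb Re_0\oplus\mathbb R^n\oplus Y\oplus Z,$$

where $e_0$ is a unit vector and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. The spare Hilbert space $Z$ is initially zero and will be enlarged later. Write a vector as $(t,u)$, where $t$ is its $e_0$ coordinate. With $\kappa=\sqrt{17}/4$, define

$$\mathcal L=\{(t,u):t\ge\kappa\|u\|\},$$

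$$\mathcal F_i^\pm=\{e_0\pm e_i+y:\ y\in Y,\ R_iy=\pm y,\ \|y\|\le\tfrac14\}.$$

Let $\mathcal A$ be the union of $\mathcal L$ and all the sets $\mathcal F_i^\pm$.

A vector $(t,u)$ has non-negative inner product with every member of $\mathcal L$ exactly when

$$\|u\|\le\kappa t. \tag{6}$$

Every member of $\mathcal A$ satisfies (6). The sets $\mathcal F_i^+$ and $\mathcal F_i^-$ are orthogonal, because the two eigenspaces of $R_i$ are orthogonal. Every other inner product between members of the sets $\mathcal F_i^\pm$ is at least $1-\frac1{16}$. Thus $\mathcal A$ is acute.

**Step 2: A neuron is constrained by at most one letter.**

**Lemma 3.** Let $p,q\in H$ be orthogonal vectors satisfying (6), and let $i\in\{1,\dots,n\}$ maximise $|\langle p-q,e_i\rangle|$. Then $p$ and $q$ have non-negative inner product with every member of $\mathcal F_j^\pm$ for all $j\ne i$.

*Proof.* If $\|u\|,\|u'\|\le\kappa$ and $\langle(1,u),(1,u')\rangle\le0$, then

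$$\|u+u'\|^2\le2\kappa^2-2=\tfrac18, \tag{7}$$

with strict inequality when the inner product is negative.

Suppose that $p$ has negative inner product with $e_0\pm e_j+y\in\mathcal F_j^\pm$, where $j\ne i$. By (6), $p=t(1,u)$ with $t>0$ and $\|u\|\le\kappa$. By (7),

$$\|u\pm e_j+y\|<1/\sqrt8.$$

If $q=0$, put $\bar u=u$. Otherwise write $q=t'(1,u')$ with $t'>0$, and put

$$\bar u=\frac{tu-t'u'}{t+t'}=u-\frac{t'}{t+t'}(u+u').$$

In both cases $\bar u$ is a positive multiple of the part of $p-q$ orthogonal to $e_0$. Since $p\perp q$, (7) gives $\|\bar u-u\|\le1/\sqrt8$. Hence $\xi=\bar u\pm e_j+y$ has norm less than $1/\sqrt2$. The coordinates along $e_j$ and $e_i$ then satisfy

$$|\bar u_j|-|\bar u_i|\ \ge\ 1-|\xi_j|-|\xi_i|\ \ge\ 1-\sqrt2\,\|\xi\|\ >\ 0.$$

This contradicts the choice of $i$. The argument for $q$ is symmetric. ∎

**Step 3: The full-order network.** Let $\alpha=\sqrt{1-\rho^2}/6$, and set

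$$\hat1=e_0,\qquad \hat x_i=\tfrac12(e_i+\alpha b_\varnothing).$$

The vectors $\hat1$ and $\hat1\pm\hat x_i$ lie in $\mathcal L$. For each prefix $\sigma'$ of $\sigma$, define

$$h_i(\sigma')=\alpha\sum_{w\in\mathcal W_i(\sigma')}\pi(w)b_w.$$

Every row of $A$ has norm at most $\rho$. The squared gains of the walks with $\ell$ letters ending in $i$ therefore sum to at most $\rho^{2(\ell-1)}$, and so $\|h_i(\sigma')\|\le\frac16$.

If $i$ is not in the last set of $\sigma'$, removing that set leaves $\mathcal W_i(\sigma')$ unchanged. If it is, then

$$\mathcal W_i(\sigma')=\{i\}\cup\bigcup_{j\ne i}\{wi:w\in\mathcal W_j(\sigma')\}, \tag{8}$$

and consequently

$$R_ih_i(\sigma')=\alpha b_\varnothing+\sum_jA_{ij}h_j(\sigma'). \tag{9}$$

To the neuron with index $i$ in the last step of $\sigma'$, writing $h=h_i(\sigma')$, assign

$$\hat p=\tfrac14(e_0+e_i+h+R_ih),\qquad \hat q=\tfrac14(e_0-e_i+h-R_ih). \tag{10}$$

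These give

$$\hat s_i=\hat p-\hat q=\tfrac12(e_i+R_ih),\qquad \hat r_i=\hat p+\hat q-\tfrac12\hat1=\tfrac12h.$$

By induction on the steps, $\hat r_j=\frac12h_j(\sigma')$ for every $j$ after the prefix $\sigma'$. Equation (9) then says that $\hat s_i=\hat x_i+\sum_jA_{ij}\hat r_j$. These linear equations determine the pre-activations of a step from its outputs, because $I+A_S$ is invertible. The assignment is thus consistent with the weights of $f_\sigma$.

The vectors $h$ and $R_ih$ have disjoint supports, so $\|h\pm R_ih\|\le\sqrt2/6<\frac14$. Hence $4\hat p\in\mathcal F_i^+$ and $4\hat q\in\mathcal F_i^-$. In particular, $\hat p\perp\hat q$.

**Step 4: The reduced-order network.** The blocks of $g$ are treated in order, and the sets $S_k$ of $\tau$ are chosen along the way. Let $Y_k$ be the closed span of $b_\varnothing$ and the vectors $b_w$ with $w$ covered by $(S_1,\dots,S_k)$. Put

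$$E_k=\mathbb Re_0\oplus\mathbb R^n\oplus Y_k\oplus Z.$$

Let $\mathcal D_k$ contain the vectors $\hat p_a,\hat q_a$ of the first $k$ blocks. The induction hypothesis is that

- $\mathcal D_k\subset E_k$,
- $\mathcal A\cup\mathcal D_k$ is acute, and
- $\hat p_a\perp\hat q_a$ for each neuron in these blocks.

This holds for $k=0$. Assume that it holds for $k-1$.

*Solving the block.* By Zorn's lemma, $\mathcal A\cup\mathcal D_{k-1}$ is contained in a maximal acute subset $K$ of $H$. Any vector in the dual cone $K^*$ could be added to $K$, so $K=K^*$. In particular, $K$ is a closed convex cone.

The pre-activations of block $k$ are $\Psi^{k,k}p+\omega$, where the entries of $\omega$ are affine in $x$ and the outputs of earlier blocks. The entries of $\hat\omega$ therefore lie in $E_{k-1}$. For $p\in H^{m_k}$, put $q=(I-\Psi^{k,k})p-\hat\omega$.

By (2), $\|I-\gamma T(I-\Psi^{k,k})\|<1$ for small $\gamma>0$. The map

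$$p\mapsto\operatorname{Proj}_K(p-\gamma Tq),$$

with the projection applied to each entry, is thus a contraction. At its fixed point, the optimality conditions for projection onto a cone give

$$p_a\in K,\qquad q_a\in K^*=K,\qquad p_a\perp q_a.$$

For each neuron $a$ of the block, choose a letter $i$ maximising $|\langle p_a-q_a,e_i\rangle|$. Let $S_k$ be the set of chosen letters, so that $|S_k|\le m_k$. This defines $Y_k$. It is invariant under $R_i$ for each $i\in S_k$, since appending $i$ or deleting a last letter preserves being covered.

*Moving the solution into $E_k$.* Enlarge $Z$ by an orthogonal copy of $Y\ominus Y_k$. Let $U$ be the isometry from the old space to the new one that sends $Y\ominus Y_k$ to this copy and fixes its orthogonal complement. Set

$$\hat p_a=Up_a,\qquad\hat q_a=Uq_a.$$

These vectors lie in $E_k$. Since $U$ fixes $\hat\omega$ and $\mathcal D_{k-1}$, the linear equations of the block still hold, each pair remains orthogonal, and $\mathcal D_k$ is acute. It remains to check the inner products with the three parts of $\mathcal A$.

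1. *The set $\mathcal L$.* Condition (6) holds on $K$. It is preserved by $U$ and by the enlargement of $Z$.
2. *The sets $\mathcal F_i^\pm$ with $i\in S_k$.* The orthogonal projection $P$ of $Y$ onto $Y_k$ commutes with $R_i$. Thus $e_0\pm e_i+Py$ belongs to $\mathcal F_i^\pm\subset K$ whenever $e_0\pm e_i+y$ does, and
$$\langle Up_a,e_0\pm e_i+y\rangle=\langle p_a,e_0\pm e_i+Py\rangle\ge0.$$
The same holds for $q_a$.
3. *The sets $\mathcal F_j^\pm$ with $j\notin S_k$.* The isometry preserves the coordinates along $e_1,\dots,e_n$. Lemma 3 therefore applies to $\hat p_a,\hat q_a$ with the letter chosen for $a$.

This completes the induction.

**Step 5: The error.** All hypotheses of Lemma 2 now hold. Since $\hat g\in E_\lambda$, it is orthogonal to $b_w$ for every walk not covered by $\tau$. By (10), the component of $\hat f_\sigma$ along $b_w$ is $\alpha\pi(w)/4$ for each $w\in\mathcal W_1(\sigma)$. Here $R_1h$ makes no contribution, as it is supported on words not ending in 1. Summing the squares of the missed components gives (4). ∎

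### Appendix 2: Proof of Theorem 1(ii)

First, all neuron forms have finite certified norm. A step with index set $S$ has $s=A_Sv+\omega$, with $\omega$ affine in earlier variables. By convexity, the form

$$\rho\|v\|^2+\frac{\|\omega\|^2}{1-\rho}-\|s\|^2$$

is positive semi-definite in $(v,\omega)$. Since $\|v\|^2-\|s\|^2=4\sum_ap_aq_a$, it follows that $\|s\|_{\mathcal C}\le\|\omega\|_{\mathcal C}/(1-\rho)$. Finiteness follows by induction from Lemma 1.

For a prefix $\sigma'$, let $r_i(\sigma')$ be the current form of $r_i$, and let $p_i(\sigma')$ be the output of the latest neuron with index $i$. Both are zero if there is no such neuron. For prefixes $\sigma'$ of $\sigma$ and $\tau'$ of $\tau$, put

$$d_i(\sigma',\tau')=\max\big\{\|r_i(\sigma')-r_i(\tau')\|_{\mathcal C},\ \|p_i(\sigma')-p_i(\tau')\|_{\mathcal C}\big\}.$$

Let $\sigma'[i]$ be the longest prefix of $\sigma'$ whose last set contains $i$, or the empty prefix if there is none. Let $\chi=1$ if exactly one of $\sigma'[i]$ and $\tau'[i]$ is empty, and $\chi=0$ otherwise. Then

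$$d_i(\sigma',\tau')\le\tfrac32\chi+\sum_j|A_{ij}|\,d_j(\sigma'[i],\tau'[i]). \tag{11}$$

If both prefixes are non-empty, this is the incremental bound of Lemma 1. If only one is, the input $x_i$ and the constant $\frac12$ do not cancel, and they contribute $\frac32$. If both are empty, the left-hand side is zero.

By (8), the sum of $|\pi(w)|$ over $\mathcal W_i(\sigma')\triangle\mathcal W_i(\tau')$ satisfies the same recursion with equality and with $\chi$ in place of $\frac32\chi$. Substituting (11) into itself $\ell$ times therefore gives

$$d_1(\sigma,\tau)\le\frac32\sum_{w\in\mathcal W_1(\sigma)\triangle\mathcal W_1(\tau)}|\pi(w)|+(|A|^\ell\mathbf1)_1\max d,$$

where the maximum is over all letters and pairs of prefixes. The last term tends to zero, which proves (5). ∎

### Appendix 3: Proofs of Propositions 1 and 2

*Proposition 1.* Let $A_{i+1,i}=\rho$, with indices modulo $n$, and let all other entries be zero. For each $\ell\ge1$, exactly one walk with $\ell$ letters ends in 1 and has non-zero gain. Call it $w^\ell$. Its gain is $\rho^{\ell-1}$.

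Read $w^N$ as a schedule $\sigma$ of singletons, and put $f=f_\sigma$. This schedule covers $w^\ell$ exactly when $\ell\le N$. By (5),

$$\mathcal E(f,f_*)\le\frac32\sum_{\ell>N}\rho^{\ell-1}\le3\rho^N.$$

Using $w^M$ as the schedule $\tau$ gives the upper bound $3\rho^M$ in the same way.

Now let $g$ have order at most $M$ and blocks of sizes $m_k<n$, and take $\tau$ from Theorem 1(i). Any $m_k+1$ consecutive letters of $w^\ell$ are distinct. A piece using only letters of $S_k$ therefore has at most $m_k$ letters, so $\tau$ does not cover $w^{M+1}$. This walk is covered by $\sigma$ and has gain $\rho^M$. The lower bound follows because $\sqrt{1-\rho^2}/24\ge1/28$. ∎

*Proposition 2(i).* Starting from $r^0=0$, compute

$$s^j=x+Ar^{j-1},\qquad r^j=|s^j|-\tfrac12\mathbf1,\qquad j=1,\dots,k,$$

and output $\phi(s_1^k)$. Let $s^*,r^*$ be the forms of $f_*$. Their certified norms are finite by the first paragraph of Appendix 2. Lemma 1 gives

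$$\|r^*\|_{\mathcal C}\le\tfrac32\sqrt n+\rho\|r^*\|_{\mathcal C},$$

$$\|r^j-r^*\|_{\mathcal C}\le\|s^j-s^*\|_{\mathcal C}\le\rho\|r^{j-1}-r^*\|_{\mathcal C}.$$

The certified error is at most $\|s^k-s^*\|_{\mathcal C}\le\rho^k\|r^*\|_{\mathcal C}$, as required. ∎

*Proposition 2(ii).* Put $\eta=\sqrt{(\rho^2-\rho_0^2)/\nu}$. For $j=1,\dots,\nu$, set

$$A_{2j,2j+1}=A_{2j+1,2j}=\rho_0,\qquad A_{1,2j}=\eta,$$

with all other entries zero. Then $\|A\|^2=\rho_0^2+\nu\eta^2=\rho^2$.

The schedule $\tau$ of Theorem 1(i) consists of $M$ singletons, so some pair $\{2j,2j+1\}$ receives at most $\ell=\lfloor M/\nu\rfloor$ of them. Consider the walk that alternates within this pair for $\ell+1$ letters, ending in $2j$, and then moves to 1. It is not covered by $\tau$ and has gain $\eta\rho_0^\ell\ge\eta\rho_0^{M/\nu}$. The schedule of $f_*$ covers every walk, so (4) gives the claim. ∎

### Appendix 4: Proof of Proposition 3

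**The starting problem.** Håstad [19] proved the following for every $\delta>0$. Given a system of linear equations modulo 2 with three variables each, it is NP-hard to distinguish whether at least a fraction $1-\delta$ or at most a fraction $\frac12+\delta$ of them can be satisfied simultaneously.

Form a graph with four vertices per equation, one for each of its satisfying assignments, and join contradictory assignments. Its independence number is the largest number of simultaneously satisfiable equations. Taking $\delta=0.004$, it is therefore NP-hard to distinguish, for a graph with $\nu$ vertices, between

- having a vertex cover of size at most $0.751\nu$, and
- having no vertex cover of size less than $0.874\nu$.

**The network.** Replace each vertex by a class of $B=(3000\nu)^{\lceil1/\theta\rceil}$ letters. Call two letters adjacent when their classes are adjacent vertices. Let $V$ be the set of these letters, and add the output letter 1. Put

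$$n=\nu B+1,\qquad N=2\nu B+1,\qquad M=\lfloor1.751\nu B\rfloor+1,$$

$$\eta=\frac1{100\,n^3\,2^{N^c}},\qquad\varepsilon=3(n\eta)^3.$$

Set $A_{ij}=\eta$ for adjacent $i,j\in V$ and $A_{1j}=\eta$ for every $j\in V$. All other entries are zero. Since $\|A\|\le n\eta\le\frac12$, Theorem 1 applies with $\rho=\frac12$.

Let $\sigma$ list $V$, then $V$ again, then 1, all as singletons. The network $f=f_\sigma$ is feed-forward with $N$ neurons. Its weights in the form (1) are obtained by solving a triangular rational linear system, so the construction takes polynomial time.

Call the following walks *short*: $(1)$, $(j,1)$ for $j\in V$, and $(i,j,1)$ for adjacent $i,j$. Each is covered by $\sigma$ and has gain at least $\eta^2$. All other walks ending in 1 have total gain at most

$$\sum_{\ell\ge3}(n\eta)^\ell\le2(n\eta)^3.$$

**A small cover implies (a).** Let $C\subset V$ be the union of the classes in the cover. Let $\tau$ list $C$, then $V\setminus C$, then $C$ again, then 1, all as singletons. It has at most $M$ steps. Every adjacent pair meets $C$, so $\tau$ covers all short walks. By (5), $\mathcal E(f,f_\tau)\le\varepsilon$.

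**No small cover implies (b).** Let $m=\lfloor N^{1-\theta}\rfloor$. The choice of $B$ gives

$$1\le m\le3\nu B^{1-\theta}\le B/1000.$$

Suppose that a schedule $\tau$, with sets of size at most $m$, covers all short walks. Then every letter occurs in it. If adjacent letters $i,j$ each occur exactly once, they occur in the same set, because both $(i,j,1)$ and $(j,i,1)$ are covered.

Call a class *light* if at least $m$ of its letters occur exactly once. Two adjacent light classes would put at least $2m$ letters in one set, which is impossible. The classes that are not light therefore form a vertex cover. Each has more than $B-m$ letters occurring at least twice, so

$$\sum_k|S_k|\ \ge\ \nu B+0.874\nu(B-m)+1\ >\ 1.873\nu B+1\ >\ 1.06M.$$

For any network $g$ as in (b), the schedule given by Theorem 1(i) must consequently miss a short walk. Hence

$$\mathcal E(f,g)\ge\frac{\eta^2}{28}>\frac{3\eta^2}{100}=2^{N^c}\varepsilon.\qquad∎$$

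### Appendix 5: Some remarks about the networks

*a) Generality of the loop (3).* Consider $z=\phi(\Psi z+\omega)$, where $G=I-\Psi$ satisfies $TG+G^TT\succ0$ for a positive diagonal $T$. All principal minors of $G$ are positive. For positive diagonal $D$, the function

$$\frac{\det(I+DG)}{\sqrt{\det D}}=\sum_S\det(G_S)\prod_{i\in S}D_{ii}^{1/2}\prod_{i\notin S}D_{ii}^{-1/2}$$

is therefore coercive in the variables $\log D_{ii}$. At a minimiser, differentiation shows that every diagonal entry of $(I+DG)^{-1}$ equals $\frac12$.

Put $\Sigma=(DT^{-1})^{1/2}$ and $G'=\Sigma TG\Sigma$. The matrix $G'$ is diagonally similar to $DG$ and has positive definite symmetric part. Thus $A=2(I+G')^{-1}-I$ has zero diagonal and norm less than one. By complementarity, $s=\Sigma^{-1}z-\Sigma T(Gz-\omega)$ satisfies

$$z=\Sigma\phi(s),\qquad s=A|s|+2(I+G')^{-1}\Sigma T\omega.$$

This is (3) after an invertible affine change of the driving signal.

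*b) Strictly layered networks.* The chain of Proposition 1 can be written without skip connections, using $N$ layers of width $n+2$. Each layer holds $\phi(s^k)$, $\phi(-s^k)$ and $n$ neurons copying the values $1+x_i$.

The lower bound is unchanged. In Appendix 1, give each mirrored neuron the vectors (10) in exchanged order, and give each copying neuron $\hat p=\hat1+\hat x_i$ and $\hat q=0$.

The upper bounds on $\mathcal E$ also persist, now using the additional products available in $\mathcal C$. A copying neuron has $s\in\mathcal P$, so $-q^2=qs-pq\in\mathcal C$. A mirrored neuron with forms $p',q'$ satisfies

$$-(p'-q)^2=pp'+qq'-pq-p'q'\in\mathcal C.$$

The layering therefore adds only terms of certified norm zero to the estimates of Appendix 2.
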